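# Absolute Convergence by Medians: A Short Proof for Short Quartet Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Warnow, Moret, and St. John showed that Short Quartet Support (SQS) selects the true phylogeny from any list containing it, given sequences of polynomial length and no knowledge of the model parameters. We give a short proof whose only external tool is Hoeffding's inequality. Its main step maps each internal vertex of the true tree to a median in a competing tree and observes that this map cannot fold a path. The proof covers General Markov models on binary trees with independent, identically distributed sites, edge weights in a fixed positive interval, and state frequencies bounded away from zero. The frequency bound follows from the original paper's premise that log-det distances converge to the model distances. Without that premise or such a bound, no selection method has the stated guarantee.

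## 1 Introduction

A phylogenetic method estimates an evolutionary tree from sequences observed at its leaves. Since these sequences are of limited length, it matters how many sites the method needs. A method is *absolute fast-converging* if polynomially many sites suffice whenever the edge weights lie in a fixed interval $[f,g]$, although the method is told neither $f$ nor $g$.

Warnow, Moret, and St. John [14] introduced this notion and reduced it to a selection problem. Many methods can produce a list of trees that probably contains the true one, and it remains to pick that tree out. Their main theorem states that the SQS procedure does so from sequences of polynomial length.

Their proof rests on several earlier results. Short quartets determine the tree, as Erdős, Steel, Székely, and Warnow [5] showed by deriving all other quartets through an inference rule. These quartets have logarithmic diameter, and the four-point method tolerates small errors [6, 7]. Finally, short log-det distances are estimated accurately, a step for which [14] refers to [10].

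There are other routes to these ingredients. Moan and Rusinko [12] and Davidson *et al.* [4] show that "linked" systems of quartets determine a tree, by reduction to a criterion of Böcker, Dress, and Steel [1] that adds one leaf at a time. Mossel [13] glues overlapping local subtrees. Daskalakis, Mossel, and Roch [3] analyze the log-det estimator through bounded differences.

In this paper we prove the theorem from first principles, with two simplifications.

- We compare the true tree with a competitor in one step. If the competitor displays $n-3$ particular short quartets, then taking medians embeds the true tree in it. No inference rule, gluing, or induction on the leaves is needed.
- We estimate determinants, which have the same additive error bound for all pairs of leaves, near or far. The four-point test becomes one inequality between products. No additive metric is constructed, and no logarithm needs a tail bound.

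The quartets we use are the representative quartets of [6, 7]. The consistent choice of their leaves also appears in [4, 9], and the fact that they determine the tree is known. We have not seen the proof by medians elsewhere. The determinant identities are due to Steel [15]. Estimating a determinant through its entries [3, 7] and working with multiplicative similarities [2] are established ideas, and the sequence length $n^{O(g)}$ is that of [14].

We state the result for the General Markov model with a lower bound on state frequencies, as in [13]. Section 2.2 explains why this includes the whole setting of [14].

## 2 Basics

### 2.1 The model and its distances.

A *phylogeny* is an unrooted tree with labelled leaves and no vertex of degree two. As in [14], the true phylogeny $T$ is binary and has $n\ge4$ leaves. Competing phylogenies need not be binary. The model has a root $\rho$, which is either a vertex of $T$ or an extra vertex subdividing one edge.

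**Definition 1.** *In the General Markov (GM) model, the state $X_\rho\in\{A,C,G,T\}$ has a fixed, strictly positive distribution. States propagate away from the root through a stochastic matrix $M_e$ on each edge $e$, of weight $\lambda(e)=-\ln|\det M_e|$. The class $GM_{f,g}$ consists of the model trees $(T,M)$ with $0<f\le\lambda(e)\le g$ on every edge. The data $S$ are $k$ independent copies of the leaf states.*

Write $\lambda_{xy}$ for the total weight of the path from $x$ to $y$. For vertices $u,v$, possibly equal, let $F_{uv}$ be the $4\times4$ joint distribution of $(X_u,X_v)$, and put
$$s_{uv}=|\det F_{uv}|,\qquad p_v=s_{vv}=\prod_i\Pr[X_v=i].$$
Every $p_v$ is positive, since an invertible matrix has no zero column.

For leaves $x,y$, let $\hat F_{xy}$ be the empirical version of $F_{xy}$, and let $\hat s_{xy}=|\det\hat F_{xy}|$. The log-det distance has a plain form [15] and a normalized form [11]:
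$$D_{xy}=-\ln\hat s_{xy}\qquad\text{or}\qquad D_{xy}=-\ln\frac{\hat s_{xy}}{\sqrt{\hat s_{xx}\hat s_{yy}}},$$
with $D_{xy}=\infty$ if $\hat s_{xy}=0$. We treat both forms together. Adding a constant to all distances does not affect SQS.

### 2.2 Fast-converging selection.

**Definition 2.** *A selection method receives $S$ and a list $\mathcal T$ of phylogenies. It is* absolute fast-converging (afc) *on a class of model trees if, for all $f,g,\varepsilon>0$, there is a polynomial $P$ with the following property. For every model tree of the class that lies in $GM_{f,g}$, every $k\ge P(n)$, and every list containing $T$, the method returns $T$ with probability greater than $1-\varepsilon$.*

Sections 2.1 and 6 of [14] take as given that $D_{xy}$ converges to $\lambda_{xy}$ as $k$ grows. Call a model tree *calibrated* if this holds for all distinct leaves, allowing an additive constant in the plain form. Stationary models, including Jukes-Cantor and the general time-reversible model, are calibrated by Lemma 6.2 below. We use only the following consequence of calibration.

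**Theorem 2.1.** *A calibrated model tree in $GM_{f,g}$ has $p_v\ge e^{-g}p_\rho^2$ at every vertex $v$.*

The wording of the theorem in [14] does not repeat this premise, but some such premise is necessary.

**Theorem 2.2.** *No selection method is afc on the class of all GM model trees, even for lists of two trees.*

Both statements are proved at the end of Section 6. Neither is used in the proof of Theorem 3.1.

## 3 Short Quartet Support

A phylogeny $T'$ *displays* the quartet $ab|cd$ if its paths from $a$ to $b$ and from $c$ to $d$ have no common vertex. The path joining these two paths is the *central path*. Let $Q(T')$ be the set of displayed quartets.

**Definition 3.** *On each set of four leaves, choose the pairing $ab|cd$ that minimizes $D_{ab}+D_{cd}$, breaking ties arbitrarily. Let $\mathcal Q$ be the set of chosen quartets. The* diameter *of a quartet is the largest of its six distances in $D$.*

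This is the four-point method, which agrees with neighbor-joining on four leaves.

**Definition 4.** *The* support *of $T'$ is the supremum of the numbers $l$ such that $T'$ displays every quartet of $\mathcal Q$ of diameter at most $l$.*

One may instead maximize over the entries $l$ of $D$. The proof applies to either convention.

**Procedure SQS$(\mathcal T,S)$** [14]

- Compute $D$ and $\mathcal Q$ from $S$.
- Return the first tree of maximum support in $\mathcal T$.

**Theorem 3.1.** *Let $0<\varepsilon<1$, and let $(T,M)\in GM_{f,g}$ have $p_v\ge\beta>0$ at every vertex. Suppose that*
$$k\ \ge\ \frac{2^{15}e^{8g}}{\beta^4(1-e^{-f})^2}\;n^{6g}\,\ln\frac{32n^2}{\varepsilon}.$$
*Then, with probability greater than $1-\varepsilon$, the tree $T$ has strictly larger support than every other phylogeny on its leaves. On this event, SQS returns $T$ from every list that contains $T$.*

The proof is given in Section 6. Taking $\beta=e^{-g}p_\rho^2$, as Theorem 2.1 allows, yields the main theorem of [14].

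**Corollary 3.1** (Theorem 3.1 of [14]). *For each fixed root distribution, SQS is afc on the calibrated GM model trees.*

## 4 Applications of SQS

The event in Theorem 3.1 does not depend on the list, so the list may be computed from the same sequences. A union bound gives the two-phase principle used in [14].

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, suppose that a procedure computes from $S$ a list containing $T$ with probability at least $1-\varepsilon'$. Then SQS applied to that list returns $T$ with probability greater than $1-\varepsilon-\varepsilon'$.*

## 5 Conclusions

Under the hypotheses of Theorem 3.1, SQS succeeds for two reasons. Every wrong tree misses a true quartet spanning $O(\log n)$ edges, and every quartet that appears this short is resolved correctly. The first fact holds because a walk in a tree that never turns back is a path. The second holds because a determinant is a Lipschitz function of observed frequencies.

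## 6 Proofs

We first find a few short quartets that refute every wrong tree. We then compute the determinants in the model, and finally compare them with their estimates.

**Lemma 6.1.** *Every binary phylogeny $T$ with $n\ge4$ leaves has a set $R\subseteq Q(T)$ such that:*

1. *any two leaves in a quartet of $R$ are at most $2\log_2n+3$ edges apart;*
2. *$T$ is the only phylogeny on its leaves that displays all of $R$.*

*Proof.* Number the leaves. For an internal vertex $u$ and a neighbor $v$, let $r(u,v)$ be the leaf nearest to $u$ in the component of $T-u$ containing $v$. Distance counts edges, and ties go to the lowest number. This gives $u$ three *representatives*. Each is within $1+\log_2n$ edges of $u$, since a rooted binary tree with no leaf at depth less than $j$ has at least $2^j$ leaves.

If $v$ is also internal, then $r(u,v)$ is the representative of one of the two branches at $v$ that avoid $u$. The same holds with $u$ and $v$ exchanged. So the representatives of $u$ and of $v$ can be written as
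$$\{a,b,c\}\quad\text{and}\quad\{b,c,d\},\qquad\text{where } c=r(u,v),\ \ b=r(v,u),$$
and $T$ displays $ab|cd$. Let $R$ consist of these quartets, one for each internal edge. Then (1) holds.

Suppose that $T'$ displays $R$. Define $\phi:V(T)\to V(T')$ by fixing each leaf and sending each internal vertex to the *median* in $T'$ of its representatives, that is, the vertex common to the three paths between them. For internal $u$ and any neighbor $v$, we claim that
$$\phi(v)\text{ and }r(u,v)\text{ lie in the same component of }T'-\phi(u).$$
If $v$ is a leaf, both are $v$. Otherwise $\phi(u)$ and $\phi(v)$ are the two ends of the central path of $ab|cd$ in $T'$. Hence the path from $\phi(u)$ to $c$ goes on through $\phi(v)$, as claimed.

The three representatives of $u$ lie in different components of $T'-\phi(u)$. By the claim, so do the images of the three neighbors of $u$. Send each edge $uv$ of $T$ to the path from $\phi(u)$ to $\phi(v)$. A path of $T$ then becomes a walk in $T'$ that never turns back, and such a walk is a path.

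Any two edges of $T$ lie on a common path, so their images meet only at the image of a shared endpoint. The images therefore form a subdivision of $T$ inside $T'$. This subtree contains every leaf, so it is all of $T'$. Since $T'$ has no vertex of degree two, $T'=T$. ∎

We next use the following bound, which is immediate from the expansion of a determinant over permutations:
$$|\det B|\ \le\ \prod_i\sum_j|B_{ij}|.\tag{6.1}$$

**Lemma 6.2.** *Let $(T,M)\in GM_{f,g}$.*

1. *For leaves $x,y$, we have $s_{xy}=p_m\,e^{-\lambda_{xy}}$, where $m$ is the vertex of their path nearest to the root.*
2. *If $T$ displays $ab|cd$, then $s_{ac}s_{bd}\le e^{-f}s_{ab}s_{cd}$.*

*Proof.* Let $P_{uv}$ have entries $\Pr[X_v=j\mid X_u=i]$, and put $t_{uv}=|\det P_{uv}|$. If $m$ is any vertex on the path from $u$ to $v$, then $X_u$ and $X_v$ are independent given $X_m$. Thus $P_{uv}=P_{um}P_{mv}$ and $F_{uv}=P_{mu}^{\top}F_{mm}P_{mv}$, and so
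$$t_{uv}=t_{um}t_{mv},\qquad s_{uv}=p_m\,t_{mu}t_{mv}.\tag{6.2}$$
In particular, $t_{uv}$ has one factor for each step from $u$ to $v$. Every factor is at most $1$ by (6.1), and a step away from the root along $e$ contributes $\exp(-\lambda(e))$. This proves (1).

For (2), let the central path run from $u$, on the side of $a$ and $b$, to $v$. By (6.2),
$$s_{ac}s_{bd}=(p_u t_{ua}t_{uv}t_{vc})(p_v t_{vd}t_{vu}t_{ub})=t_{uv}t_{vu}\;s_{ab}s_{cd}.$$
The product $t_{uv}t_{vu}$ crosses each central edge in both directions, one of which leads away from the root. It is therefore at most $e^{-f}$. ∎

*Proof of Theorem 3.1.* Put
$$\sigma=\beta e^{-g(2\log_2n+4)},\qquad \delta=\frac{1-e^{-f}}4,\qquad \eta=\frac{\delta\beta\sigma}4.$$
The hypothesis on $k$ gives $k\ge128\eta^{-2}\ln(32n^2/\varepsilon)$, because $4/\ln2<6$.

*All determinants are accurate.* Hoeffding's inequality [8] says that the frequency of an event in $k$ independent trials differs from its probability by more than $z$ with probability at most $2e^{-2kz^2}$. Apply it with $z=\eta/16$ to the fewer than $16n^2$ entries of the matrices $\hat F_{xy}$, over unordered pairs and including $x=y$. With probability greater than $1-\varepsilon$, all entries have error at most $\eta/16$. Assume this from now on.

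Change $F_{xy}$ into $\hat F_{xy}$ one row at a time. All rows have sum at most $1$. By linearity and (6.1), each change moves the determinant by at most the total absolute error in that row. Hence
$$|\hat s_{xy}-s_{xy}|\le\eta\qquad\text{for all leaves }x,y.$$
In particular $\beta/2\le\hat s_{xx}\le1$, so both forms of $D$ satisfy
$$\hat s_{xy}\le e^{-D_{xy}}\le 2\hat s_{xy}/\beta.\tag{6.3}$$

*The quartets of $R$ appear short.* Take $R$ from Lemma 6.1, and let $w$ be the largest diameter of a quartet in $R$. Two leaves in such a quartet are at most $2\log_2n+4$ edges apart, allowing one extra edge for the root. Lemma 6.2(1) gives $s_{xy}\ge\sigma$ for these leaves, so $\hat s_{xy}\ge\sigma/2$. By (6.3), $e^{-w}\ge\sigma/2$.

*Quartets that appear short are correct.* Let $ab|cd\in Q(T)$ have diameter at most $w$. By (6.3), each of its six pairs has $\hat s_{xy}\ge\beta\sigma/4=\eta/\delta$, and therefore $|s_{xy}-\hat s_{xy}|\le\delta\hat s_{xy}$. Lemma 6.2(2) now gives
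$$\frac{\hat s_{ac}\hat s_{bd}}{\hat s_{ab}\hat s_{cd}}\le e^{-f}\left(\frac{1+\delta}{1-\delta}\right)^2<\frac{1-4\delta}{(1-2\delta)^2}<1.$$
Exchanging $c$ and $d$ gives the same bound for the third pairing. The normalizing factors in $D$ are common to all three pairings, so the four-point method chooses $ab|cd$.

Thus $T$ displays every quartet of $\mathcal Q$ of diameter at most $w$, and these quartets include all of $R$. By Lemma 6.1, every other phylogeny fails to display one of them. So $T$ has strictly the largest support. ∎

It remains to prove the two statements about the scope of the theorem.

*Proof of Theorem 2.1.* As $k$ grows, $\hat s_{xy}$ converges to $s_{xy}$. Call the vertex $m$ of Lemma 6.2(1) the *top* of $x$ and $y$. The root and all internal vertices are tops of pairs of distinct leaves.

In the normalized form, calibration says that $p_m^2=p_xp_y$ for every such pair. Each leaf $x$ has a partner $y$ with top $\rho$, so $p_x\ge p_xp_y=p_\rho^2$. Each internal vertex then has $p_m=\sqrt{p_xp_y}\ge p_\rho^2$.

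In the plain form, calibration says that $p_m$ is the same at all tops, and hence equals $p_\rho$. Any remaining vertex is a leaf $x$ with a parent $u$. By (6.2), $p_x\ge p_xt_{xu}=p_ut_{ux}\ge e^{-g}p_\rho$. ∎

*Proof of Theorem 2.2.* Let $\theta=e^{-f/3}$. On every edge, keep the state with probability $\theta$ and otherwise reset it to $A$. This matrix has determinant $\theta^3$, so every edge has weight $f$.

Let $T$ be the rooted caterpillar with leaves at depths $1,2,\dots,n-2,n-1,n-1$. Obtain a different phylogeny $T'$ by exchanging the label at depth $n-2$ with one at depth $n-1$. Exchanging the two corresponding sequences turns data from $T$ into data from $T'$. Except with probability at most $2k\theta^{n-2}$, both sequences consist entirely of $A$'s, and the exchange changes nothing.

On the list $\{T,T'\}$, the success probabilities of any method under the two models therefore sum to at most $1+2k\theta^{n-2}$. For polynomial $k$ and large $n$, they cannot both exceed $2/3$. ∎
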